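# A short proof of a fully polynomial time approximation scheme for the probability maximizing shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing a simple *s*-*t* path that is most likely to meet a deadline, when arc lengths are independent normal random variables with nonnegative rational means and variances. For instances with $n$ nodes and $m$ arcs in which some path meets the deadline in expectation, Lee, Joung and Lee gave a fully polynomial time approximation scheme (FPTAS) that solves $O(m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ deterministic shortest path problems. We give a short, self-contained proof of their theorem, under the same assumption and with the smaller bound $O(m\log m\,\sqrt{1/\epsilon})$. The proof consists of two one-line estimates and a rounding step. It applies unchanged to any 0-1 problem for which nonnegative linear costs can be minimized exactly.

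*Keywords:* Combinatorial optimization, Shortest path, Probability maximization, Fully polynomial time approximation scheme

## 1. Introduction

Finding a shortest path is a basic task in combinatorial optimization. Let $G=(V,A)$ be a directed graph with $n$ nodes and $m\ge 2$ arcs, and let $\mathcal P$ be the set of simple paths from a source $s$ to a destination $t$. When the arc lengths are known and nonnegative, Dijkstra's algorithm with a Fibonacci heap finds a shortest member of $\mathcal P$ in $O(m+n\log n)$ time (Fredman & Tarjan, 1987). When they are uncertain travel times, it is natural to ask instead for the path most likely to arrive on time.

In the probability maximizing shortest path problem (PSP), the arc lengths $l_a\sim\mathcal N(\mu_a,\sigma_a^2)$ are independent and a time limit $b$ is given. The data $b$, $\mu_a$ and $\sigma_a^2$ are nonnegative rationals, and running times count arithmetic operations and comparisons. The goal is to attain

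$$\rho^*=\max_{P\in\mathcal P}\rho(P),\qquad\text{where }\ \rho(P)=Pr\Big(\sum_{a\in P}l_a\le b\Big).$$

Write $\mu(P)=\sum_{a\in P}\mu_a$ and $\sigma(P)=(\sum_{a\in P}\sigma_a^2)^{1/2}$, and call $\Delta(P)=b-\mu(P)$ the *slack* of $P$. Put $z(P)=\Delta(P)/\sigma(P)$. If $\sigma(P)=0$, this is read as $+\infty$ when $\Delta(P)\ge0$ and as $-\infty$ otherwise. Then $\rho(P)=\Phi(z(P))$, where $\Phi$ is the standard normal distribution function. Thus PSP has the same optimal paths as the $Z$-value problem (ZP),

$$z^*=\max_{P\in\mathcal P}z(P).$$

Following Lee et al. (2022), we distinguish two cases.

- PSP-1 (ZP-1): some path has nonnegative slack. Equivalently, $z^*\ge0$, or $\rho^*\ge0.5$.
- PSP-2 (ZP-2): every path has negative slack.

PSP-2 is strongly $\mathcal{NP}$-hard (Xiao et al., 2011), and this paper concerns PSP-1 only. Nikolova et al. (2006) solved PSP-1 exactly in $n^{O(\log n)}$ time through the parametric arc lengths $\mu_a+\lambda\sigma_a^2$. Ishii et al. (1981) had used such lengths for stochastic spanning trees.

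Among approximation schemes, that of Nikolova (2009, 2010) uses the deterministic problem as a black box, but its running time depends on the magnitudes of the data. The scheme of Xiao et al. (2011) is strongly polynomial, but it is specific to paths and linear in $1/\epsilon$. Lee et al. (2022) gave a scheme that is generic, strongly polynomial and sublinear in $1/\epsilon$. Their main theorem (Theorem 2 there) states that a path with $\rho(P)\ge(1-2\epsilon)\rho^*$ can be found in $O((m+n\log n)\,m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ time.

Their proof, the only earlier proof of this bound known to us, bisects on the target probability. It rewrites each resulting feasibility problem with an ellipsoidal uncertainty set and approximates the ellipsoid by a polyhedron. It then bounds the error through the normal density, and reduces the polyhedral problem to shortest paths by linear programming duality.

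Table 1: Approximation schemes for PSP-1 (earlier bounds as reported by Lee et al., 2022)

| Reference | Running time | Strongly polynomial | Generic |
|---|---|---|---|
| Nikolova (2009) | quadratic in $1/\epsilon$, data dependent | no | yes |
| Xiao et al. (2011) | $O(m^2n\log n\cdot(1/\epsilon))$ | yes | no |
| Lee et al. (2022) | $O((m+n\log n)\,m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ | yes | yes |
| This paper | $O((m+n\log n)\,m\log m\,\sqrt{1/\epsilon})$ | yes | yes |

Table 1 places our result among these schemes. The contributions are as follows.

- We prove the main theorem of Lee et al. (2022), with a smaller running time, without any of the steps just listed (Theorem 1). The only facts used about $\Phi$ are that it is increasing and that it is concave on $[0,\infty)$. The algorithm never evaluates $\Phi$ or $\Phi^{-1}$, and the path it returns also approximates ZP-1.
- The same proof gives their extension to other combinatorial problems, assuming an exact algorithm for nonnegative linear costs and a solution with nonnegative slack (Theorem 2).

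The ingredients have precedents. Geometric progressions of parameter values appear in Nikolova (2009, 2010), and Nikolova (2009) also showed that approximating ZP-1 approximates PSP-1. The closest analysis to ours is that of Applegate et al. (2018, Theorem 3). For a linear-plus-logarithmic path objective, they bound the loss from an inexact multiplier by a quantity of second order in its relative error. Proposition 1 is the counterpart for the $Z$-value, and it rests on the tangent bound for the square root, which Atamtürk et al. (2020) use for mean-risk problems. Estimating an unknown scale from the largest arc of an optimal path, as in Proposition 2, is a standard device for restricted shortest paths (Lorenz & Raz, 2001). Our contribution is to combine these ideas so that the optimal multiplier is located directly. None of these results is assumed in the proofs.

Section 2 contains the scheme and its complete analysis, and Section 3 concludes.

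## 2. FPTAS for PSP-1

We use two kinds of deterministic shortest paths, with ties broken arbitrarily.

**Definition 1.** *For $\lambda\ge0$, let $P_\lambda\in\mathcal P$ be a shortest path for the arc lengths $\mu_a+\lambda\sigma_a^2$. For $\tau\ge0$, let $Q_\tau\in\mathcal P$ be a shortest path for the arc lengths*

$$c^\tau_a=\begin{cases}\mu_a,&\text{if }\sigma_a^2\le\tau,\\ b+1,&\text{otherwise.}\end{cases}$$

A path has $c^\tau$-length at most $b$ exactly when its slack is nonnegative and all its arcs have variance at most $\tau$. In particular, $z^*=+\infty$ if and only if $Q_0$ has $c^0$-length at most $b$, and in that case $Q_0$ is optimal.

In Sections 2.1 and 2.2 we therefore assume $0\le z^*<\infty$, so that $\Delta(P)\le z^*\sigma(P)$ for every $P\in\mathcal P$. Fix an optimal path $P^*$, let $\sigma_*=\sigma(P^*)>0$, and define

$$\lambda^*=\frac{z^*}{2\sigma_*}=\frac{\Delta(P^*)}{2\sigma_*^2}.$$

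The idea is to compute $P_\lambda$ for some $\lambda$ near $\lambda^*$. Section 2.1 shows that a relative error of $\sqrt\epsilon$ in $\lambda$ is acceptable, and Section 2.2 shows where to look for $\lambda^*$.

### 2.1. Effect of an inexact multiplier

**Proposition 1.** *If $\lambda=(1-\delta)\lambda^*$ with $0\le\delta<1$, then $z(P_\lambda)\ge\sqrt{1-\delta^2}\,z^*$.*

*Proof.* Let $P=P_\lambda$. Since $\mu(P)+\lambda\sigma(P)^2\le\mu(P^*)+\lambda\sigma_*^2$ and $\Delta(P^*)=z^*\sigma_*$,

$$\Delta(P)\ \ge\ z^*\sigma_*-\lambda\sigma_*^2+\lambda\sigma(P)^2\ =\ \frac{z^*}{2}\left((1+\delta)\sigma_*+(1-\delta)\frac{\sigma(P)^2}{\sigma_*}\right)\ \ge\ \sqrt{1-\delta^2}\,z^*\sigma(P).$$

The last step is the inequality of arithmetic and geometric means. □

### 2.2. Bounds on the optimal multiplier

For $\tau>0$, put $\lambda_\tau=\Delta(Q_\tau)/(2m\tau)$.

**Proposition 2.** *If $\tau=\max_{a\in P^*}\sigma_a^2$, then $0\le\lambda_\tau\le\lambda^*\le m\lambda_\tau$.*

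*Proof.* We have $0<\tau\le\sigma_*^2\le m\tau$. The $c^\tau$-length of $Q_\tau$ is at most that of $P^*$, which is $\mu(P^*)\le b$. Hence $Q_\tau$ uses only arcs of variance at most $\tau$, which gives $\sigma(Q_\tau)\le\sqrt{m\tau}$ and $\Delta(Q_\tau)\ge\Delta(P^*)\ge0$. Using $\Delta(Q_\tau)\le z^*\sigma(Q_\tau)$, we obtain

$$0\ \le\ \lambda^*=\frac{\Delta(P^*)}{2\sigma_*^2}\ \le\ \frac{\Delta(Q_\tau)}{2\tau}\ \le\ \frac{z^*\sqrt{m\tau}}{2\tau}=\frac{mz^*}{2\sqrt{m\tau}}\ \le\ \frac{mz^*}{2\sigma_*}=m\lambda^*.$$

The term $\Delta(Q_\tau)/(2\tau)$ equals $m\lambda_\tau$, which proves the claim. □

### 2.3. The approximation scheme

Given $\epsilon\in(0,1)$, let $r=\lceil\sqrt{1/\epsilon}\,\rceil$ and

$$\Gamma=\left\{2^i j/r\ :\ i=0,\dots,\lfloor\log_2m\rfloor,\ \ j=r,\dots,2r-1\right\}.$$

The scheme has three steps.

1. If $Q_0$ has $c^0$-length at most $b$, return $Q_0$.
2. For each positive $\tau\in\{\sigma_a^2:a\in A\}$, compute $Q_\tau$ and $\lambda_\tau$. If $\lambda_\tau\ge0$, compute $P_{\gamma\lambda_\tau}$ for every $\gamma\in\Gamma$.
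3. Return a path with the largest $Z$-value among those computed.

**Theorem 1.** *For any instance of PSP-1 and any $\epsilon\in(0,1)$, the scheme returns a simple $s$-$t$ path $\hat P$ with*

$$z(\hat P)\ge(1-\epsilon)z^*\qquad\text{and}\qquad\rho(\hat P)\ge(1-\epsilon)\rho^*.$$

*It solves $O(m\log m\,\sqrt{1/\epsilon})$ shortest path problems with nonnegative arc lengths, and runs in $O((m+n\log n)\,m\log m\,\sqrt{1/\epsilon})$ time.*

*Proof.* If $z^*=+\infty$, Step 1 returns an optimal path. Otherwise, Step 2 examines the value $\tau$ of Proposition 2, for which $\lambda_\tau\ge0$ and $\lambda^*=y\lambda_\tau$ for some $y\in[1,m]$.

Round $y$ down to $\gamma=2^ij/r\in\Gamma$, where $i=\lfloor\log_2y\rfloor$ and $j=\lfloor ry/2^i\rfloor$. Then $0\le y-\gamma<2^i/r\le y/r$, so $\gamma\lambda_\tau=(1-\delta)\lambda^*$ for some $0\le\delta<1/r\le\sqrt\epsilon$. By Proposition 1,

$$z(\hat P)\ge z(P_{\gamma\lambda_\tau})\ge\sqrt{1-\epsilon}\,z^*\ge(1-\epsilon)z^*.$$

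As $\Phi$ is increasing, and concave on $[0,\infty)$,

$$\rho(\hat P)\ge\Phi((1-\epsilon)z^*)\ge(1-\epsilon)\Phi(z^*)+\epsilon\Phi(0)\ge(1-\epsilon)\rho^*.$$

The number of shortest path problems is at most $1+m(1+|\Gamma|)$, where $|\Gamma|=r(1+\lfloor\log_2m\rfloor)$. Each is set up and solved in $O(m+n\log n)$ time. Step 3 discards the paths of negative slack and compares the rational numbers $\Delta(P)^2/\sigma(P)^2$ for the rest, at a cost of $O(m)$ per path. □

The operation count does not depend on the magnitudes of the data. Each multiplier has the form $2^ij\Delta(Q_\tau)/(2rm\tau)$, so all numbers that occur have encoding length polynomial in the input length and $\log(1/\epsilon)$.

Theorem 1 contains the main theorem of Lee et al. (2022). For $\epsilon<1/2$, we have $1-\epsilon\ge1-2\epsilon$ and $\log m=O(\sqrt m\log(1/\epsilon))$. For $\epsilon\ge1/2$, their guarantee holds for every path.

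The argument also covers their generalization (Theorem 3 there). Let $X\subseteq\{0,1\}^m$, and let CO be the problem of minimizing a given nonnegative rational linear cost over $X$. Let PCO be the problem of maximizing $Pr(\sum_il_ix_i\le b)$ over $x\in X$. Here the $l_i\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent, and $b$, $\mu_i$ and $\sigma_i^2$ are nonnegative rationals.

**Theorem 2.** *Suppose that an instance of PCO has optimal value $\rho^*\ge0.5$. For any $\epsilon\in(0,1)$, a solution of value at least $(1-\epsilon)\rho^*$ can be found with $O(m\log m\,\sqrt{1/\epsilon})$ calls to an exact algorithm for CO, and $O(m)$ further operations per call.*

*Proof.* Identify each $x\in X$ with its support, and let $\mathcal P$ be the family of these supports. The proofs above use only that the members of $\mathcal P$ are subsets of an $m$-element set, that one of them has nonnegative slack, and that the minimizers in Definition 1 can be computed. The second property is equivalent to $\rho^*\ge0.5$, and each minimizer takes one call to the algorithm for CO. □

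For example, Theorem 2 gives an FPTAS for the probability maximizing spanning tree problem with such edge lengths, whenever some spanning tree has mean length at most $b$.

## 3. Concluding Remarks

We have proved the approximation theorem of Lee et al. (2022) for PSP-1 from two estimates. Proposition 1 shows that the loss is quadratic in the error of the multiplier, which accounts for the factor $\sqrt{1/\epsilon}$. Proposition 2 confines the optimal multiplier to one of at most $m$ computable intervals of the form $[\lambda,m\lambda]$, which accounts for the factor $m\log m$ and for strong polynomiality.

The argument does not settle whether PSP-1 can be solved exactly in polynomial time. It also relies on the additivity of variances, so correlated arc lengths would require a different approach.
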